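\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\Np}{N_{\rm p}}
\newcommand{\ud}{\mathrm d}

\begin{document}
\title{A Square-Root Law for Single-Flash Fourier Transform\\ Interferometry of Generic Low-Rank Specimens}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fourier Transform Interferometry (FTI) measures the spectrum of a pixel by illuminating it at many Optical Path Differences (OPDs), and fluorescent dyes bleach in the process. We study the extreme form of structured illumination in which every pixel is lit only once. The data then reveal only the moments of the intensity at each OPD. For a specimen that mixes a known number $r\geq2$ of unknown dyes, we determine how many moments are needed to find the span of the dye spectra. Let $d\approx\sqrt{2r}$ be the least integer with $d(d+1)/2>r$. Consider any linear spectral model with analytic interferograms whose dimension is large enough in terms of $r$. We prove that the first $d$ moments determine the span by a rational formula, for all specimens outside a proper algebraic set. On a uniform spectral grid, $d-1$ moments do not. This gives a sharp exposure law on such a grid. With $\Np$ independent pixels, Poisson noise and exposure at most $\tau\leq1$ per pixel, the local minimax squared error is of order $\min\{1,(\Np\tau^d)^{-1}\}$, even among adaptive schemes. The law holds around generic specimens whose abundances have a density bounded below on some cube, with constants depending on the specimen and the grid. It is attained by sampling the OPD axis $d$ times \emph{faster} than the Nyquist rate. At the Nyquist OPDs, again for large grids, the exponent of $\tau$ is exactly $r+1$. We do not provide an efficient algorithm.
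\end{abstract}

\section{Introduction}

A Hyperspectral (HS) volume assigns a spectrum to every pixel of a scene. Fourier Transform Interferometry (FTI) acquires it by recording one image for each Optical Path Difference (OPD) of an interferometer. In fluorescence microscopy every image damages the dyes. The last frames therefore describe a different specimen from the first ones.

Moshtaghpour, Jacques, Cambareri, Antoine and Roblin~\cite{MJC} asked how far the light exposure can be reduced, and how a fixed exposure should be distributed over pixels and OPDs. They introduced Structured Illumination FTI (SI-FTI), in which each pixel is lit at its own random subset of the Nyquist OPDs, and analyzed it by variable density sampling~\cite{KW}. Their guarantees require a number of flashes per pixel that grows with the sparsity of the volume. They also assume that the fluorescence stays constant over these flashes. Poisson noise and low-rank priors were left for future work.

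We consider these questions in the limiting case of \emph{one flash per pixel}. No pixel is then measured after an earlier exposure, so no model of the bleaching kinetics is needed. On the other hand, no pixel is seen at two OPDs, so no correlation between OPDs is observed. What remains is the distribution of the intensity over the pixels, separately at each OPD.

When light is scarce, the high moments of this distribution are expensive. At exposure $\tau$, estimating the $k^{\rm th}$ moment takes on the order of $\tau^{-k}$ pixels. The exposure problem thus becomes an algebraic one: what is the lowest moment order that determines the spectral content of $r$ dyes?

\subsection{Contributions}

Each OPD carries $r$ unknown interferogram values, and each moment supplies one equation there. This suggests that about $r$ moments are required. We show that the answer for generic specimens on a large uniform grid is instead
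\begin{equation}\label{eq:d}
d=d(r):=\min\{q\geq1:\ q(q+1)/2>r\}\ \approx\ \sqrt{2r}.
\end{equation}
For example, mean, variance and skewness suffice for five dyes, and ten moments suffice for fifty. Throughout, the volume has exact and known rank $r\geq2$.
\medskip

\noindent\emph{(i) A square-root number of moments:} Take any linear spectral model with analytic interferograms and dimension $N>(2r+3)\binom{r+d}{d}^2$. The second-moment matrix of the spectra, whose range is the span of the dyes, is generically a rational function of the first $d$ moments (Thm.~\ref{thm:main}). No independence or parametric form is imposed on the dye abundances. The genericity condition is that one polynomial in the moments does not vanish.
\medskip

\noindent\emph{(ii) A sharp exposure law:} On a uniform grid of this size, the local minimax squared error for the span is of order $\min\{1,(\Np\tau^{d})^{-1}\}$ (Thm.~\ref{thm:law}). Here the abundances are i.i.d., and the reference specimen is generic with an abundance density bounded below on a cube. The lower bound covers all adaptive single-flash schemes.
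\medskip

\noindent\emph{(iii) The Nyquist rate is too slow:} If only the Nyquist OPDs may be used, and $N\geq\binom{2r+1}{r}$, the same law holds with exponent $r+1$ in place of $d$ (Thms.~\ref{thm:nyq} and~\ref{thm:law}). The optimal exponent therefore requires OPDs that are redundant for any single interferogram.
\medskip

One flash cannot give the spectrum of an individual pixel. With $r$ noiseless flashes and no fading between them, the whole generic volume is recovered as $\Np\to\infty$ (Cor.~\ref{cor:volume}).

\subsection{Related works}

Low-rank completion is used to limit radiation damage in spectro-microscopy; see, e.g., \cite{Meier}. Exact completion needs pixels with at least $r+1$ observations~\cite{PBN}. Cao, Liang and Valiant~\cite{CLV} showed that two random observations per pixel suffice to estimate the spectral subspace. They also explained why randomizing the mask removes the apparent ill-posedness, and we use randomization in the same way. Their method, like functional principal component analysis from sparse data~\cite{YMW}, averages products of two observations of the same individual. With one observation the problem is not identifiable in the worst case; a Gaussian example is given in \cite[Prop.~A13.6]{Pooled}.

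Generic identifiability from one-dimensional marginals has several precedents. In planar tomography, the moments of the projections determine unknown view angles~\cite{BB,LY}. The closest result to ours is that of Yao, Peng and Tsakiris~\cite{YPT}. In our language, a generic noiseless low-rank volume is determined, up to a permutation of the pixels, by the histograms of its frames. Their equations use power sums of all orders up to $\Np$. When the abundances are \emph{known}, the problem becomes unlabeled sensing, where $r+1$ power sums suffice~\cite{LLTZ}. For a random probability measure, the $k^{\rm th}$ moment of its Fourier transform encodes the $k^{\rm th}$ partial sum of an exchangeable sequence. Aldous asked whether these sums determine the sequence, and in general they do not~\cite{EZ,Lin}. To our knowledge, the minimal moment order with unknown abundances and unknown spectra has not been determined before, nor has any order sublinear in $r$ been shown to suffice.

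We borrow several ideas. That the lowest identifying moment sets the sample complexity is familiar from orbit recovery~\cite{Orbit}. Moment matching of Poisson mixtures is a standard source of lower bounds~\cite{WY}. The number $d(d+1)/2$ arises from the coefficient count in the Tsen--Lang theorem~\cite{Lang}, and our construction starts from sums of $k$ powers of exponent $k$, as studied in~\cite{FOS}. Deducing generic uniqueness from a common tangent space is a method of rigidity theory~\cite{Connelly} and tensor decomposition~\cite{CO}. Our main task is to show that the tangent space determines the dyes as soon as the coefficient count allows it.

\subsection{Paper Organization}

Sec.~\ref{sec:prelim} collects the algebraic tools and Sec.~\ref{sec:model} describes the acquisition. Oversampled and Nyquist-rate schemes are analyzed in Sec.~\ref{sec:over} and Sec.~\ref{sec:nyq}. Sec.~\ref{sec:law} establishes the exposure law. The longer proofs are in the appendices.

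\subsection{Notations}

The space of complex polynomials in $z$ of degree at most $n$ is $\cP_n$. We write $V_q$ for the space of tuples $F=(F_1,\dots,F_q)$, where $F_k$ is a complex homogeneous polynomial (a \emph{form}) of degree $k$ in $y\in\C^r$. Thus $\dim V_q=\binom{r+q}{q}-1$. The $q\times r$ Jacobian matrix of $F$ is $DF$. For $A\in\C^{r\times r}$ we set
$$
F^A(y):=DF(y)\,Ay\ \in V_q,
$$
the variation of $F$ under an infinitesimal change of basis. Matrices carry the operator norm. A property is \emph{generic} if it holds on a nonempty Zariski-open set. The positive constants $c,C$ may change from line to line. They never depend on $\Np$ or $\tau$.

\section{Preliminaries on Algebraic Identifiability}\label{sec:prelim}

We use four standard facts about complex varieties~\cite{Harris,Shaf}.
\begin{itemize}
\item[(F1)] A polynomial image of a constructible set is constructible, and its dimension is no larger. A dense constructible subset of an irreducible variety contains a dense open set.
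\item[(F2)] At a generic point, the differential of a polynomial map $\Phi$ on an affine space maps onto the tangent space of the closure of the image of $\Phi$.
\item[(F3)] A dominant morphism of irreducible varieties that is injective on a dense open set is birational.
\item[(F4)] Forms with no common nonzero root define a finite map on $\C^r$, whose image is closed and has dimension $r$. Two finite birational maps from $\C^r$ onto the same variety differ by a polynomial automorphism of $\C^r$ (uniqueness of the normalization).
\end{itemize}

\begin{lem}\label{lem:rat}
Let $\Phi$ and $\Sigma$ be polynomial maps with real coefficients on a complex affine space $\Theta$. Suppose that $\Phi(\theta)=\Phi(\theta')$ implies $\Sigma(\theta)=\Sigma(\theta')$ whenever $\theta,\theta'$ lie in a nonempty Zariski-open set $\Theta^\circ$. Then there are a real polynomial $Q$ and a real polynomial map $R$ with
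\begin{equation}\label{eq:rat}
Q(\Phi(\theta))\,\Sigma(\theta)=R(\Phi(\theta))\quad\text{for all }\theta\in\Theta,\qquad Q\circ\Phi\not\equiv0.
\end{equation}
\end{lem}
\begin{proof}
Project the closure of the image of $(\Phi,\Sigma)$ to the closure of the image of $\Phi$. The projection is injective on $(\Phi,\Sigma)(\Theta^\circ)$, so it is birational by (F1) and (F3). Clearing denominators gives \eqref{eq:rat} with complex coefficients. The real parts and the imaginary parts of these coefficients each satisfy the identity, and one of the two has $Q\circ\Phi\not\equiv0$.
\end{proof}

\section{Acquisition Model in Single-Flash FTI}\label{sec:model}

\subsection{Observation Model}

Spectra are combinations of $N=n+1$ known line shapes $g_0,\dots,g_n$, which are nonnegative measures with compact support. Their interferograms are
$$
\psi_b(\xi)=\int(1+\cos2\pi\nu\xi)\,\ud g_b(\nu),\qquad 0\leq b\leq n .
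$$
We use only that the $\psi_b$ are nonnegative, linearly independent and real analytic on the OPD interval. This allows band-pass spectra and lines at arbitrary wavenumbers. Let $\cL$ be the complex span of the $\psi_b$.

The main example is the \emph{uniform grid} of~\cite{MJC}. After rescaling the OPD, it reads
\begin{equation}\label{eq:grid}
\psi_b(\xi)=1+\cos b\xi,\qquad \xi\in[0,\pi].
\end{equation}
Then $\cL=\cP_n$ in the variable $z=\cos\xi$. The Nyquist OPDs are $Z_{\rm nyq}:=\{\pi l/n:0\leq l\leq n\}$.

The unknown dye spectra are the columns of $S\in\R_+^{N\times r}$. Pixel $j$, for $1\leq j\leq\Np$, has unknown abundances $a_j\in[0,1]^r$ and spectrum $x_j=Sa_j$. The interferograms of the dyes form the curve $u:=S^\top\psi\in\cL^r$. Pixel $j$ is lit at a single OPD $\xi_j$ with exposure $\tau\in(0,1]$. Given the abundances and the OPDs, we observe independent counts
\begin{equation}\label{eq:obs}
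Y_j\sim{\rm Poisson}\big(\tau\,\langle a_j,u(\xi_j)\rangle\big).
\end{equation}
As in~\cite{MJC}, lighting one pixel does not affect the others. Bleaching during the flash only rescales the entries of $a_j$, provided that the OPD and the dye spectra stay constant over it.

A \emph{specimen} is a pair $(\mu,S)$. Here $\mu$ is either the empirical law of deterministic abundances or the common law of i.i.d.\ abundances. We wish to find $\Sigma:=\int(Sa)(Sa)^\top\ud\mu(a)$ and the orthogonal projector $\Pi$ on its range. If $\Sigma$ has rank $r$, this range is the span of the dye spectra. Separating individual dyes within the span needs further assumptions, even from complete data.

\subsection{Moment Model and Estimation}

Put $F^\mu_k(y):=\int\langle a,y\rangle^k\ud\mu(a)$. The $k^{\rm th}$ moment of the intensity at OPD $\xi$ is $m_k(\xi)=F^\mu_k(u(\xi))$. For $q\geq2$ and a finite set $Z$ of OPDs, we extend the moments and the target to all complex parameters $\theta=(F,u)\in\Theta:=V_q\times\cL^r$ by
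$$
\Phi(\theta):=\big(F(u(\xi))\big)_{\xi\in Z},\qquad \eta^\top\Sigma(\theta)\,\eta:=F_2(S^\top\eta)\quad(\eta\in\C^N),
$$
where $u=S^\top\psi$ and $\Sigma(\theta)$ is symmetric. For an $r\times r$ matrix $g$,
\begin{equation}\label{eq:gauge}
u=gu'\ \text{ and }\ F'=F\circ g\qquad\Longrightarrow\qquad\Sigma(F,u)=\Sigma(F',u').
\end{equation}

\begin{definition}
Order $q$ \emph{resolves $r$ dyes on $Z$} if \eqref{eq:rat} holds for some real $Q$ and $R$, with $R$ symmetric. A specimen with moments $m=\Phi(F^\mu,u)$ is then called \emph{regular} if $Q(m)\neq0$ and $\Sigma$ has rank $r$.
\end{definition}

Since \eqref{eq:rat} holds on all of $\Theta$, any specimen with at most $r$ dyes that has the moments of a regular specimen also has its matrix $\Sigma$.

\begin{remark}\label{rem:generic}
For $\Np\geq\dim V_q$, Lebesgue-almost every $(S,a_1,\dots,a_{\Np})$ is regular. Indeed, the derivatives of $a\mapsto(\langle a,\cdot\rangle^k)_{k\leq q}$ span $V_q$, because a nonconstant polynomial has a nonzero gradient. Hence the polynomial map $(a_j)_j\mapsto F^\mu$ has a surjective differential somewhere.
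\end{remark}

Draw the $\xi_j$ independently and uniformly in $Z$. They can be drawn in advance, so one sweep of the mirror is enough. With $(Y)_k:=Y(Y-1)\cdots(Y-k+1)$, set
\begin{equation}\label{eq:mhat}
\hat m_k(\xi):=\frac{|Z|}{\Np\tau^k}\sum_{j:\ \xi_j=\xi}(Y_j)_k .
\end{equation}
Let $\hat\Pi$ project on $r$ leading eigenvectors of $R(\hat m)/Q(\hat m)$. If $Q(\hat m)=0$, let it be any projector.

\begin{proposition}\label{prop:upper}
Suppose that order $q$ resolves $r$ dyes on $Z$, and let $(\mu_0,S_0)$ be regular. For all specimens with $(F^\mu,S)$ in a neighborhood of $(F^{\mu_0},S_0)$, all $\Np\geq1$ and all $\tau\in(0,1]$,
$$
\E\|\hat\Pi-\Pi\|^2\leq C\min\{1,(\Np\tau^q)^{-1}\}.
$$
\end{proposition}
\begin{proof}
If $Y\sim{\rm Poisson}(\lambda)$, then $\E(Y)_k=\lambda^k$, and $\E(Y)_k^2$ is a polynomial in $\lambda$ divisible by $\lambda^k$. So $\hat m$ is unbiased, and independence gives $\E\|\hat m-m\|^2\leq C/(\Np\tau^q)$.

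At the reference moments, $Q\neq0$ and there is a gap after the $r^{\rm th}$ eigenvalue of $R/Q$. The map $\hat m\mapsto\hat\Pi$ is therefore Lipschitz on a ball around them. For $m$ in the ball of half the radius, $\|\hat\Pi-\Pi\|\leq C\|\hat m-m\|$. This also holds when $\hat m$ leaves the larger ball, since $\|\hat\Pi-\Pi\|\leq1$.
\end{proof}

\section{Oversampled Single-Flash FTI}\label{sec:over}

In this section $q=d$, as defined in \eqref{eq:d}, and $V:=V_d$.

\subsection{Acquisition Strategy}

Let $\cL^{(k)}$ be the span of the products of $k$ elements of $\cL$, so that $m_k\in\cL^{(k)}$. We call a finite set $Z$ \emph{$d$-determining} if no nonzero element of $\cL^{(k)}$, $k\leq d$, vanishes on $Z$. Such sets exist because these spaces have finite dimension. On the uniform grid, $\cL^{(k)}=\cP_{kn}$ and we take
$$
Z_d:=\{\pi l/(dn):\ 0\leq l\leq dn\}.
$$
The mirror travels the same distance as at the Nyquist rate, and the exposure is unchanged.

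Oversampling helps because $m_k$ has $k$ times the bandwidth of an interferogram. It thus supplies about $kn$ equations. The first $d$ moments supply about $nd(d+1)/2$ equations for about $nr$ unknowns. We now show that this count is attained, and that the solution is unique.

\subsection{Reconstruction Guarantee}

Since $Z$ is $d$-determining, we may regard $\Phi(\theta)=F(u)$ as a vector of $d$ analytic functions. Let $J:=DF(u)$, a $d\times r$ matrix of functions. The differential of $\Phi$ at $\theta$ has image
$$
T_\theta=\{f(u)+Jv:\ f\in V,\ v\in\cL^r\}.
$$
Each column $\gamma$ of $J$ satisfies $\gamma\cL\subset T_\theta$. The following condition ensures that only linear combinations of these columns do so.

\begin{definition}\label{def:rigid}
A linear map $p\mapsto(f_p,v_p)$ from $\cL$ to $V\times\cL^r$ is \emph{compatible} if $t_p:=f_p(u)+Jv_p$ satisfies $p't_p=p\,t_{p'}$ for all $p,p'\in\cL$. It is \emph{trivial} if
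$$
f_p=F^{A_p},\qquad v_p=p\,c-A_pu,
$$
for some $c\in\C^r$ and some linear map $p\mapsto A_p\in\C^{r\times r}$. The point $\theta$ is \emph{rigid} if the components of $u$ are linearly independent, the map $A\mapsto F^A$ is injective, and every compatible map is trivial.
\end{definition}

Trivial maps have $t_p=pJc$, so they are compatible. When $A\mapsto F^A$ is injective, they form a space of dimension $Nr^2+r$. The last requirement then says that a linear system has a kernel of dimension at most $Nr^2+r$. Hence rigidity is a Zariski-open condition.

\begin{proposition}\label{prop:global}
If a rigid point exists, then order $d$ resolves $r$ dyes on every $d$-determining set.
\end{proposition}
\begin{proof}
A rigid point has two properties.

(a) \emph{The maps $v\mapsto Jv$ on $\cL^r$ and $f\mapsto f(u)$ on $V$ are injective.} Suppose $f(u)+Jv=0$, and let $\ell\neq0$ be a linear functional on $\cL$. The map $p\mapsto\ell(p)(f,v)$ is compatible, hence trivial. Taking $0\neq p\in\ker\ell$ gives $A_p=0$ and then $c=0$. Taking $\ell(p)=1$ gives $f=F^A$ and $v=-Au$ for some $A$. If one of $f,v$ vanishes, then $A=0$ and so does the other.

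(b) \emph{If a vector $\gamma$ of analytic functions satisfies $\gamma\cL\subset T_\theta$, then $\gamma=Jc$ with $c\in\C^r$.} Choose a linear map with $t_p=p\gamma$. It is compatible, so $p\gamma=pJc$.

Let $\Theta^\circ$ be a nonempty open set of rigid points at which (F2) applies. Let $\theta,\theta'\in\Theta^\circ$ have the same image $(m_k)_k$. Then $T_\theta=T_{\theta'}$, since both equal the tangent space of one variety at one point. Applying (b) at $\theta$ to the columns of $J'=DF'(u')$ gives $J'=Jg$ for a constant matrix $g$. Euler's identity yields
$$
Ju=(k\,m_k)_{k\leq d}=J'u'=J\,gu' .
$$
By (a), $u=gu'$. Then $(F\circ g-F')(u')=0$, and (a) at $\theta'$ gives $F'=F\circ g$. We conclude by \eqref{eq:gauge} and Lem.~\ref{lem:rat}.
\end{proof}

It remains to produce a rigid point. Set $w:=\binom{r+d}{d}$.

\begin{proposition}\label{prop:poly}
If $\cL=\cP_n$ and $n\geq(2r+3)w^2$, then a rigid point exists.
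\end{proposition}
This is the core of the argument; see App.~\ref{app:poly}. The next statement, proved in App.~\ref{app:zoom}, reduces every other model to the polynomial one.

\begin{proposition}\label{prop:zoom}
If $\cP_n$ has a rigid point, then so does every $(n+1)$-dimensional space of analytic functions on an interval.
\end{proposition}

Together these give our main result.

\begin{thm}[Square-root law]\label{thm:main}
Let $r\geq2$, and let $d$ be the least integer with $d(d+1)/2>r$. Let $\psi_0,\dots,\psi_{N-1}$ be linearly independent real analytic functions on an interval, with
\begin{equation}\label{eq:N}
N>(2r+3)\tbinom{r+d}{d}^2 .
\end{equation}
Then order $d$ resolves $r$ dyes on every $d$-determining set. That is, there are real polynomials $Q,R$ in the values of $m_1,\dots,m_d$ on this set such that $Q(m)\Sigma=R(m)$ for every specimen, and $Q(m)\neq0$ generically.
\end{thm}
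\begin{proof}
Combine Props.~\ref{prop:poly}, \ref{prop:zoom} and~\ref{prop:global}.
\end{proof}

The theorem makes no use of optics. It applies to any generic random function of rank $r$ in such a space $\cL$: its covariance is determined by its first $d$ pointwise moments.

\begin{remark}
The bound \eqref{eq:N} is $\exp(O(\sqrt r\log r))$ and is not optimized; for three dyes it reads $N>3600$. For a smaller model, Prop.~\ref{prop:global} gives the same conclusion whenever a rank computation exhibits one rigid point.
\end{remark}

\section{Nyquist-Rate Single-Flash FTI}\label{sec:nyq}

Now let $Z$ consist of $N$ OPDs at which the matrix $(\psi_b(\xi))$ is invertible, such as $Z_{\rm nyq}$ on the uniform grid. The vectors $u(\xi)$, $\xi\in Z$, are then free parameters, and each moment gives only $N$ equations.

\begin{thm}[Nyquist rate]\label{thm:nyq}
For such a set $Z$, if $N\geq\binom{2r+1}{r}$, then order $r+1$ resolves $r$ dyes on $Z$.
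\end{thm}
The proof is in App.~\ref{app:nyq}. Once the span is known, $r-1$ more flashes give each pixel.

\begin{cor}\label{cor:volume}
On the uniform grid, take $Z=Z_d$ under \eqref{eq:N}, or $Z=Z_{\rm nyq}$ with $N\geq\binom{2r+1}{r}$. Fix a regular specimen for which any $r$ of the vectors $u(\xi)$, $\xi\in Z$, are linearly independent. Suppose that $\langle a_j,u(\xi)\rangle$ is observed without noise or fading at $r$ distinct OPDs of $Z$ per pixel, the first ones being i.i.d.\ uniform. There is an estimator such that, for all specimens with $(F^\mu,S)$ near the fixed one, all $\zeta\in(0,1)$ and all $\Np\geq C/\zeta$,
$$
\max_j\|\hat x_j-x_j\|\leq C(\zeta\Np)^{-1/2}\quad\text{with probability at least }1-\zeta .
$$
\end{cor}
\begin{proof}
In \eqref{eq:mhat}, replace $(Y_j)_k/\tau^k$ by the $k^{\rm th}$ power of the first observed intensity. The proof of Prop.~\ref{prop:upper} gives $\E\|\hat\Pi-\Pi\|^2\leq C/\Np$. Let $\hat x_j$ be the vector in the range of $\hat\Pi$ that matches the $r$ observations of pixel $j$. For $\hat\Pi$ near $\Pi$, it exists, is unique and is Lipschitz in $\hat\Pi$. This is uniform in $j$, since $Z$ is finite and the $a_j$ are bounded. Markov's inequality concludes.
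\end{proof}

With $r-1$ flashes, an abundance vector in the interior of the cube is undetermined even if $S$ is known. In this asymptotic sense, not knowing the dyes costs no additional flash.

\section{Constrained-Exposure Limits}\label{sec:law}

We now work on the uniform grid \eqref{eq:grid} with i.i.d.\ abundances. Let $Z\subset[0,\pi]$ be finite or infinite. A \emph{single-flash scheme on $Z$} visits each pixel once. It chooses an OPD in $Z$ and an exposure at most $\tau$, possibly at random and depending on all earlier counts. As in~\cite{MJC}, the exposure is thus constrained at every location.

Fix a reference specimen $(\mu_0,S_0)$ and a small radius $\varrho>0$. The local minimax risk is
$$
\mathcal E_Z(\Np,\tau):=\inf\ \sup\big\{\E\|\hat\Pi-\Pi\|^2:\ \|\mu-\mu_0\|_{\rm TV}+\|S-S_0\|\leq\varrho\big\},
$$
where the infimum runs over all such schemes and all estimators. We call the reference \emph{$(Z,q)$-admissible} if:
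\begin{itemize}
\item[(A1)] $S_0$ has positive entries and rank $r$;
\item[(A2)] $\mu_0$ dominates a positive multiple of Lebesgue measure on some cube;
\item[(A3)] no nonzero form of degree less than $q$ vanishes on $u_0(Z)$, where $u_0=S_0^\top\psi$.
\end{itemize}

\begin{proposition}\label{prop:lower}
Let $q\geq2$, let the reference be $(Z,q)$-admissible, and suppose that
\begin{equation}\label{eq:count}
\sum_{k=1}^{q-1}\min\{|Z|,\,kn+1\}\ <\ r(N-r)+\dim V_{q-1}.
\end{equation}
Then, arbitrarily close to the reference, there are two specimens with different spans and the same moments $m_1,\dots,m_{q-1}$ on $Z$. Moreover, $\mathcal E_Z(\Np,\tau)\geq c\min\{1,(\Np\tau^q)^{-1}\}$ for all $\Np\geq1$ and $\tau\in(0,1]$.
\end{proposition}
For the proof see App.~\ref{app:lower}. This bound matches both schemes above.

\begin{thm}[Exposure law]\label{thm:law}
Consider the uniform grid with i.i.d.\ abundances, in either of these cases:
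\begin{itemize}
\item[(i)] $Z=[0,\pi]$ or $Z=Z_d$, $N$ satisfies \eqref{eq:N}, and $q=d(r)$;
\item[(ii)] $Z=Z_{\rm nyq}$, $N\geq\binom{2r+1}{r}$, and $q=r+1$.
\end{itemize}
Let the reference be $(Z,q)$-admissible and regular (on $Z_d$ or $Z_{\rm nyq}$, respectively). If $\varrho$ is small enough, then for all $\Np\geq1$ and $\tau\in(0,1]$,
$$
c\,\min\Big\{1,\frac1{\Np\tau^{q}}\Big\}\ \leq\ \mathcal E_Z(\Np,\tau)\ \leq\ C\,\min\Big\{1,\frac1{\Np\tau^{q}}\Big\}.
$$
The constants depend on $r$, $N$, $\varrho$ and the reference. The upper bound is attained by nonadaptive uniform sampling of $Z_d$ or $Z_{\rm nyq}$.
\end{thm}
\begin{proof}
The upper bounds follow from Prop.~\ref{prop:upper} and Thms.~\ref{thm:main} and~\ref{thm:nyq}. For the lower bounds we check \eqref{eq:count}. Note that $\dim V_3=(r^3+6r^2+11r)/6>r^2$.

In case (i) we have $r\geq d(d-1)/2\geq d-1$, and it suffices that
$$
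n\big(r-\tfrac{d(d-1)}2\big)+\dim V_{d-1}>r^2-r+d-1 .
$$
If $r>d(d-1)/2$, this follows from $n>r^2$. Otherwise $d\geq3$. For $d=3$ we have $r=3$, and the inequality reads $9>8$. For $d\geq4$ it follows from $\dim V_3>r^2$.

In case (ii), \eqref{eq:count} reads $\dim V_r>r^2$. This is $5>4$ for $r=2$, and follows from $\dim V_3>r^2$ for $r\geq3$.
\end{proof}

Given (A1) and (A2), the remaining hypotheses are generic. The laws satisfying (A2) have moment vectors filling an open set (see App.~\ref{app:lower}), so regularity is generic among them. Condition (A3) is generic because $u_0$ can be prescribed freely at $N\geq\dim V_{q-1}$ OPDs.

In words, a small error $\varepsilon$ requires an exposure of order $(\varepsilon^2\Np)^{-1/d(r)}$ when $\varepsilon^2\Np$ is large. At the Nyquist OPDs it requires $(\varepsilon^2\Np)^{-1/(r+1)}$. For five dyes these are a cube root and a sixth root.

\section{Conclusion}

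For generic low-rank specimens on a large uniform grid, we have determined the order of the least exposure at which one flash per pixel reveals the span of the dyes. It is governed by the first triangular number exceeding $r$, and reaching it requires leaving the Nyquist OPDs. The same number of moments suffices in every analytic spectral model of large enough dimension.

The results have limits. The formula $R/Q$ is obtained abstractly, and we neither bound its conditioning nor test it numerically. Special abundance laws may lie in the exceptional set, and approximately low-rank volumes are not covered. If a specimen survives two flashes unchanged, its second moments can be estimated directly, as in~\cite{CLV}. Natural next questions are an efficient algorithm, the dependence of the constants on $N$, and the sharpness of Prop.~\ref{prop:lower} at intermediate oversampling factors.

\appendix

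\section{Proof of Prop.~\ref{prop:poly}}\label{app:poly}

Set $s:=2(r+1)w$ and $\omega:=2\dim V=2w-2$. Then
\begin{equation}\label{eq:sizes}
n\geq w(s+w),\qquad (r+1)\omega+2\leq s .
\end{equation}
We first show that $J$ is generically injective on polynomials of degree somewhat larger than $n$. The extra degrees are then used to eliminate the unknown forms $f$.

\begin{lem}\label{lem:example}
Let $e=d!$. There are $F\in V$ and $u\in\cP_e^r$ such that $v\mapsto DF(u)v$ is injective on $\cP_e^r$.
\end{lem}
\begin{proof}
By \eqref{eq:d}, $r=d(d-1)/2+r_0$ with $0\leq r_0\leq d-1$. Split the $r$ variables into blocks. For $k<d$, block $k$ consists of $y_{k,i}$ with $0\leq i\leq k-1$. Block $d$ consists of $y_{d,i}$ with $1\leq i\leq r_0$. Define
$$
u_{1,0}=z,\qquad u_{k,i}=z^{ei/(k-1)}\quad(k\geq2),\qquad F^0_k=\frac1k\sum_iy_{k,i}^k .
$$
With $J^0=DF^0(u)$ we have $(J^0v)_k=\sum_iz^{ei}v_{k,i}$. The last component is always divisible by $z^e$, because block $d$ has no variable with $i=0$.

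Let $I$ be the set of pairs $(k,i)$ such that both $y_{k,i-1}$ and $y_{k,i}$ are variables. Consecutive terms of $(J^0v)_k$ overlap in one monomial only. So the kernel of $J^0$ on $\cP_e^r$ has a basis $\{\kappa^{k,i}:(k,i)\in I\}$, where $\kappa^{k,i}$ has entry $1$ at $(k,i)$, entry $-z^e$ at $(k,i-1)$, and zeros elsewhere. If $d=2$, then $I$ is empty and we are done.

Let $d\geq3$, so that $y_{2,0}$ is a variable with $u_{2,0}=1$. Put $\sigma_{k,i}=2$ if $i<k-1$, and $\sigma_{k,k-1}=1$. Consider the form of degree $d$
$$
G:=\sum_{(k,i)\in I}\frac{1}{\sigma_{k,i}}\ y_{k,i}^{\sigma_{k,i}}\ y_{1,0}^{\,k-2}\ y_{2,0}^{\,d-k+2-\sigma_{k,i}} .
$$
For $(k,i)\in I$, the variable $y_{k,i}$ occurs in one term only. With $\bar\imath:=i\bmod(k-1)$,
\begin{equation}\label{eq:tags}
\nabla G(u)\cdot\kappa^{k,i}\ \equiv\ z^{\,e\bar\imath/(k-1)+k-2}\pmod{z^e}.
\end{equation}
The integer $e/(k-1)$ is a multiple of $d$, and $0\leq k-2<d$. Hence the exponents in \eqref{eq:tags} are less than $e$. They are also distinct: the residue modulo $d$ gives $k$, and the exponent then gives $i\in\{1,\dots,k-1\}$. Thus $v\mapsto\nabla G(u)\cdot v\bmod z^e$ is injective on $\ker J^0$.

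We claim that $F=F^0+\epsilon(0,\dots,0,G)$ works for small $\epsilon\neq0$. Otherwise, along a sequence $\epsilon\to0$, there are unit kernel vectors $v_\epsilon$ converging to a unit vector $v\in\ker J^0$. The last equation, taken modulo $z^e$, gives $\nabla G(u)\cdot v_\epsilon\equiv0$. In the limit $\nabla G(u)\cdot v\equiv0$, so $v=0$. This is a contradiction.
\end{proof}

\begin{lem}\label{lem:generic}
A generic $(F,u)\in V\times\cP_n^r$ has the following properties.
\begin{itemize}
\item[(P1)] $J=DF(u)$ is injective on $\cP_{n+s}^r$.
\item[(P2)] If $\chi(z,y)$ has degree at most $s$ in $z$, is homogeneous of degree $k\in\{1,\dots,d\}$ in $y$, and satisfies $\chi(z,u(z))\equiv0$, then $\chi=0$.
\end{itemize}
\end{lem}
\begin{proof}
Both conditions are Zariski-open, so one example of each suffices.

For (P1), note first that $e\leq w$. Indeed, $i(d-i)\leq d^2/4\leq r$, so $(d!)^2=\prod_{i=1}^di(d+1-i)\leq\prod_{i=1}^d(r+i)=d!\,w$. By \eqref{eq:sizes}, $h:=\lfloor n/e\rfloor\geq s+e$. Take $(F,u)$ from Lem.~\ref{lem:example} and replace $u(z)$ by $u(z^h)\in\cP_n^r$. A vector $v$ of degree at most $he+h-1$ can be written as $\sum_{0\leq j<h}z^jv_j(z^h)$ with $v_j\in\cP_e^r$. Separating exponents modulo $h$ shows that $Jv=0$ forces every $v_j=0$. Finally, $he+h-1\geq n-e+h\geq n+s$.

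For (P2), fix $k$. The polynomials $\chi$ form a space of dimension $M\leq(s+1)w\leq n$. Choose $M$ points $(z_l,y_l)$ at which only $\chi=0$ vanishes. After a small perturbation the $z_l$ are distinct, and we interpolate $u(z_l)=y_l$.
\end{proof}

\begin{lem}\label{lem:module}
Assume (P1). Let $W\subset\C[z]^d$ be a subspace of dimension at most $\omega$, and let $\gamma\in\C[z]^d$ satisfy $\gamma\cP_n\subset J\cP_{n+1}^r+W$. Then $\alpha\gamma=J\beta$ for some nonzero $\alpha\in\cP_\omega$ and some $\beta\in\C[z]^r$ with $\deg\beta\leq\deg\alpha+\omega+1$.
\end{lem}
\begin{proof}
For $0\leq j\leq n-\omega$, the space $z^j\cP_\omega\subset\cP_n$ has dimension $\omega+1>\dim W$. So there are $0\neq\alpha_j\in\cP_\omega$ and $\beta_j\in\cP_{n+1}^r$ with $z^j\alpha_j\gamma=J\beta_j$. For $j<n-\omega$ it follows that
$$
J(z\alpha_{j+1}\beta_j-\alpha_j\beta_{j+1})=0 .
$$
The vector in parentheses has degree at most $n+\omega+2\leq n+s$, so it vanishes. Hence $\beta_j/(z^j\alpha_j)$ does not depend on $j$. Take $\alpha=\alpha_0$ and $\beta=\beta_0$. Comparison with $j=n-\omega$ gives $\deg\beta-\deg\alpha\leq(n+1)-(n-\omega)$.
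\end{proof}

\begin{lem}\label{lem:gauge}
For generic $(F,u)\in V\times\cP_n^r$, if $f^0,f^1\in V$ and $v\in\cP_{n+1}^r$ satisfy
\begin{equation}\label{eq:rel}
f^0(u)+zf^1(u)=Jv,
\end{equation}
then $f^0$ and $f^1$ lie in the subspace $\{F^A:A\in\C^{r\times r}\}$.
\end{lem}
\begin{proof}
Take $(F,u)$ satisfying (P1) and (P2) at which the linear system \eqref{eq:rel} has its maximal rank. Write $f(z,y)=f^0(y)+zf^1(y)$, and fix $\delta\in\cP_n^r$. The rank is locally constant. By Cramer's rule, the solution $(f,v)$ extends to a holomorphic family of solutions at $(F,u+t\delta)$ for small $t$. Differentiating at $t=0$ gives
$$
K\delta=J\dot v-\dot f(z,u),\qquad (K\delta)_k:=\nabla_yf_k(z,u)\cdot\delta-\delta^\top\nabla^2F_k(u)\,v .
$$
The polynomial $d\times r$ matrix $K$ does not depend on $\delta$. Thus $K\cP_n^r\subset J\cP_{n+1}^r+W$, where $W=\{\tilde f^0(u)+z\tilde f^1(u):\tilde f^0,\tilde f^1\in V\}$ has dimension at most $\omega$.

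Apply Lem.~\ref{lem:module} to each column of $K$, and multiply the $r$ denominators. We obtain a polynomial $\alpha\neq0$ and a polynomial $r\times r$ matrix $B$ with
$$
\alpha K=JB,\qquad\deg\alpha\leq r\omega,\qquad\deg B\leq(r+1)\omega+1 .
$$
By Euler's identity and \eqref{eq:rel},
$$
(Ku)_k=kf_k(z,u)-(k-1)(Jv)_k=f_k(z,u).
$$
Therefore $\alpha(z)f(z,u)=DF(u)B(z)u$. By \eqref{eq:sizes} and (P2), this relation holds with $u$ replaced by a free variable $y$:
$$
\alpha(z)f(z,y)=DF(y)B(z)y .
$$
So $f^0+z_0f^1=F^{B(z_0)/\alpha(z_0)}$ whenever $\alpha(z_0)\neq0$. Two distinct values of $z_0$ give the claim.
\end{proof}

We can now prove the proposition. Take $(F,u)$ satisfying Lems.~\ref{lem:generic} and~\ref{lem:gauge}. The components of $u$ are linearly independent by (P2). If $F^A=0$, then $JAu=0$, so $Au=0$ by (P1), and $A=0$.

Consider a compatible map, and write $(f^b,v^b)$ for its value at $z^b$. Compatibility gives $t_{z^{b+1}}=z\,t_{z^b}$, that is,
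$$
f^{b+1}(u)-zf^b(u)=J(zv^b-v^{b+1}),\qquad0\leq b<n .
$$
By Lem.~\ref{lem:gauge}, every $f^b$ has the form $F^{A_b}$. After subtracting a trivial map, we may assume that all $f^b=0$. Then (P1) gives $v^{b+1}=zv^b$, so $v^b=z^bv^0$. As $v^n$ has degree at most $n$, the vector $v^0$ is constant. The map is therefore trivial.\qed

\section{Proof of Prop.~\ref{prop:zoom}}\label{app:zoom}

The Wronskian of linearly independent analytic functions is not identically zero. At a point $\xi_0$ where it does not vanish, $\cL$ has a basis $\phi_0,\dots,\phi_n$ with $\phi_b(\xi_0+z)=z^b+O(z^{b+1})$. Put
$$
\phi_b^\epsilon(z):=\epsilon^{-b}\phi_b(\xi_0+\epsilon z).
$$
The Taylor coefficients of $\phi_b^\epsilon$ are polynomials in $\epsilon$, and $\phi_b^0=z^b$. Let $\cL_\epsilon$ be the span of these germs, so that $\cL_0=\cP_n$.

Take a rigid point for $\cP_n$. Keep $F$ fixed, and keep fixed the coordinates of $u$ in the basis $(\phi_b^\epsilon)$. The first two requirements of Def.~\ref{def:rigid} do not depend on $\epsilon$. Compatibility means that all Taylor coefficients of $p't_p-p\,t_{p'}$ vanish, for $p,p'$ in the basis. This is a linear system in finitely many unknowns, with coefficients polynomial in $\epsilon$. A largest nonzero minor at $\epsilon=0$ stays nonzero for small $\epsilon$, so the kernel still has dimension at most $Nr^2+r$.

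Hence $\cL_\epsilon$ has a rigid point for some real $\epsilon\neq0$. The space $\cL_\epsilon$ is $\cL$ after an affine change of variable, and identities between analytic germs extend to the interval. So $\cL$ has a rigid point.\qed

\section{Proof of Theorem~\ref{thm:nyq}}\label{app:nyq}

Here $V:=V_{r+1}$, so $N>\dim V$. We use the values $y_1,\dots,y_N\in\C^r$ of $u$ on $Z$ as coordinates.

First, $F^{-1}(F(y))=\{y\}$ for generic $(F,y)$. Indeed, for linearly independent $y,y'$, the equality $F(y)=F(y')$ imposes $r+1$ independent linear conditions on $F$. Such triples $(F,y,y')$ form a set of dimension $\dim V+r-1$, whose projection is not dense in $V\times\C^r$. If instead $y'$ is a multiple of $y$ and $F_1(y)\neq0$, then $F_1(y')=F_1(y)$ forces $y'=y$.

Generic forms $F_1,\dots,F_r$ have no common nonzero root. By (F3) and (F4), there is thus a nonempty open set $\mathcal G\subset V$ of maps $F$ that are generically injective, finite and birational onto the irreducible hypersurface $X_F:=F(\C^r)$.

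Consider the constructible set of tuples $(F,F',y_1,\dots,y_N)$ such that $F,F'\in\mathcal G$, $X_F\neq X_{F'}$ and $F(y_l)\in X_{F'}$ for all $l$. For fixed $F$ and $F'$, each $y_l$ lies in a proper closed subset of $\C^r$. The dimension of this set is therefore at most
$$
2\dim V+N(r-1)<\dim V+Nr=\dim\Theta .
$$
Choose a nonempty open set $\Theta^\circ$ that avoids its projection to $(F,y_1,\dots,y_N)$, and on which $F\in\mathcal G$ and $F^{-1}(F(y_l))=\{y_l\}$ for all $l$.

If $\theta,\theta'\in\Theta^\circ$ have the same moments, then $X_F=X_{F'}$. By (F4), $F'=F\circ g$ for a polynomial automorphism $g$. Homogeneity gives $F(g(\lambda y))=F(\lambda g(y))$ for every scalar $\lambda\neq0$. Since $F$ is generically injective, $g(\lambda y)=\lambda g(y)$, so $g$ is linear. Finally, $F(y_l)=F'(y'_l)=F(gy'_l)$ gives $y_l=gy'_l$, that is, $u=gu'$. We conclude by \eqref{eq:gauge} and Lem.~\ref{lem:rat}.\qed

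\section{Proof of Prop.~\ref{prop:lower}}\label{app:lower}

All spaces are real in this appendix, and $F:=(F^{\mu_0}_k)_{k<q}$.

\paragraph{(i) Perturbations} Let $\Omega$ be the cube in (A2). The Gram matrix of the monomials on $\Omega$ is invertible. So for each $f\in V_{q-1}$ there is a unique polynomial $\rho_f$ of degree less than $q$, depending linearly on $f$, with
$$
\int_\Omega\rho_f(a)\,\ud a=0,\qquad\int_\Omega\langle a,y\rangle^k\rho_f(a)\,\ud a=f_k(y)\quad(1\leq k<q).
$$
For small $f$, the measure $\mu_f:=\mu_0+\rho_f1_\Omega\,\ud a$ is a probability law with moment forms $F+f$.

Choose $r$ rows in which $S_0$ is invertible, and let $\Delta$ range over the $N\times r$ matrices that vanish in these rows. The map $\Delta\mapsto{\rm range}(S_0+\Delta)$ is a chart of the Grassmannian. The pairs $(f,\Delta)$ form a space whose dimension is the right-hand side of \eqref{eq:count}.

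\paragraph{(ii) Matching the moments} Map $(f,\Delta)$ to the first $q-1$ moments of $(\mu_f,S_0+\Delta)$ on $Z$. This map is continuous. It takes values in a space of dimension at most the left-hand side of \eqref{eq:count}. The Borsuk--Ulam theorem states that a continuous map from a sphere in $\R^M$ to $\R^{M-1}$ identifies two antipodal points. Hence, on the sphere of any small radius $\delta$, some pair $\pm(f,\Delta)$ gives two specimens with the same first $q-1$ moments on $Z$. We label them $+$ and $-$.

With $v=\Delta^\top\psi$, we have $(F+f)(u_0+v)=(F-f)(u_0-v)$ on $Z$. This implies $\sup_Z\|f(u_0)\|\leq C\|\Delta\|$. By (A3), the left-hand side is a norm of $f$, so $\|\Delta\|\geq c\delta$. Both laws have nonsingular second moments by (A2), and the chart is locally bi-Lipschitz. Therefore
\begin{equation}\label{eq:sep}
\|\Pi^+-\Pi^-\|\geq c\delta .
\end{equation}
This proves the first assertion.

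\paragraph{(iii) One count} Fix $\xi\in Z$ and an exposure $t\in(0,\tau]$, and let $p^\pm$ be the two laws of the count. The intensities are bounded, and the two specimens differ by $O(\delta)$. So $|m_k^+-m_k^-|\leq C^k\delta$ for all $k$, and the difference vanishes for $k<q$. Expanding the exponential gives
$$
p^\pm(j)=\sum_{k\geq j}\frac{(-1)^{k-j}\,t^k\,m_k^\pm(\xi)}{j!\,(k-j)!},\qquad\text{so}\qquad|p^+(j)-p^-(j)|\leq\frac{C^{j+1}\,\delta\,t^{\max\{j,q\}}}{j!}.
$$
By (A1) and $\psi_0=2$, the dye interferograms are uniformly bounded below. By (A2), the intensity is then at least $c$ with probability at least $c$. Hence $p^-(j)\geq c^{j+1}t^j/j!$. Since $2\max\{j,q\}-j\geq q$ and $t\leq1$,
$$
{\rm KL}(p^+\|p^-)\leq\sum_{j\geq0}\frac{(p^+(j)-p^-(j))^2}{p^-(j)}\leq\delta^2t^q\sum_{j\geq0}\frac{C^{j+1}}{j!}\leq C\delta^2\tau^q .
$$
The constants do not depend on $\xi$ or $t$.

\paragraph{(iv) Adaptive schemes} Each flash meets a new pixel, whose abundances are independent of the past. By the chain rule, the Kullback--Leibler divergence between the two laws of the whole record is at most $C\Np\delta^2\tau^q$. Take $\delta=c\min\{1,(\Np\tau^q)^{-1/2}\}$. For small $c$, both specimens lie within distance $\varrho$ of the reference, and the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound~\cite[Ch.~2]{Tsy} then gives $\mathcal E_Z\geq\|\Pi^+-\Pi^-\|^2/16$, and \eqref{eq:sep} concludes.\qed

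\end{document}
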